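# Sample size thresholds for Rényi entropy tests in high dimension

Claude

*Autonomous unpublished manuscript*

**Abstract**

The multivariate Student and Pearson type II distributions can be tested by comparing a $k$-nearest neighbour estimate of Rényi entropy with the largest entropy that the sample covariance allows. In this paper we find how large the sample size $N$ must be as the dimension $m$ grows, for spherical distributions with fixed shape parameters and $N/k$ superpolynomial in $m$. Against Gaussian data, the power of the Student test tends to zero or to one according as $(N/k)^{4/m}$ stays below or above $m/(2\log m)$ by a constant factor. Against a lighter-tailed Student distribution the threshold is exponential, with an explicit base. For the Pearson II test with fixed $k$ and null parameter $\eta_0>\max(1/2,1/k)$, the power against a smaller parameter tends to zero from an explicit exponential sample size up to $(c_1m)^{m/2}$, and to one beyond $(c_2m)^{m/2}$.

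## 1 Introduction

Many classical distributions maximize an entropy under moment constraints, so that an estimate of entropy gives a test of fit. For a density $f$ on $\mathbb R^m$, the *Rényi entropy* of order $q\ne1$ is

$$H_q(f)=\frac1{1-q}\log\int_{\mathbb R^m}f^q(x)\,dx .$$

Çadirci *et al.* (2025) use the nearest neighbour estimator of Leonenko *et al.* (2008) to test for the Student distribution with $\nu_0>2$ degrees of freedom, and for the Pearson II distribution with parameter $\eta_0$. They study consistency for fixed $m$, and their simulations for $m\le3$ show power that often improves with the dimension.

In this paper we show that the improvement does not continue. We let $m\to\infty$ with fixed shape parameters and spherical data, and assume that $N/k$ exceeds every power of $m$. Our results are as follows.

- Against the Gaussian distribution, the power of the Student test tends to zero if $N/k\le(\theta m/(2\log m))^{m/4}$ for some $\theta<1$. It tends to one if the reverse inequality holds for some $\theta>1$.
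- Against the Student distribution with $\nu>\nu_0$, there is an explicit $B_*>1$ such that the power tends to zero if $N/k\le B^m$ with $B<B_*$, and to one if $N/k\ge B^m$ with $B>B_*$. For $2<\nu<\nu_0$ it always tends to one.
- Let $k$ be fixed and $\eta_0>\max(1/2,1/k)$. Against $\eta<\eta_0$, the power of the Pearson II test tends to zero from an explicit exponential sample size up to $(c_1m)^{m/2}$, and to one beyond $(c_2m)^{m/2}$.

In the first two statements $k$ may depend on $m$. Where the power tends to zero, the test rejects the alternative less often than it rejects the null distribution.

Consistency and bias of nearest neighbour entropy estimators have been studied for fixed $m$ by Leonenko *et al.* (2008), Penrose and Yukich (2011), Delattre and Fournier (2017) and Berrett *et al.* (2019). The related test of Çadırcı and Zografos (2026) is also analysed for fixed $m$. The effect of dimension on two-sample tests is examined by Ramdas *et al.* (2015), Bhattacharya (2020) and Chen (2026).

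Nearest neighbour distances in growing dimension arise in random coding (Dembo and Kontoyiannis 2002) and in the random quantisation of spherical distributions (Pronzato and Zhigljavsky 2026). These are the closest precedents for our calculations. The leading order of the distances determines the entropy estimate only up to $o(m)$, however, and the entropy differences to be detected here have order $1$ or $\log m$. We know of no earlier threshold for these tests in growing dimension.

Section 2 treats the maximum entropy, and Section 3 gives expansions of the estimator. We derive the thresholds in Section 4 and evaluate some of them in Section 5.

## 2 Maximum entropy in high dimension

Write $n=m/2$. Let $V_m$ be the volume of the unit ball, $\psi$ the digamma function, and $G_s$ a gamma variable with shape $s$ and unit scale. Put

$$K_s=\frac{\Gamma(n+s+1)}{\Gamma(n+1)\Gamma(s+1)}\sim\frac{n^s}{\Gamma(s+1)} .$$

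The tests are invariant under translations and dilations, so we may choose convenient scales.

- For $\nu>2$ and $\beta=\nu/2-1$, the *Student distribution* $T_m(\nu)$ has density $K_\beta V_m^{-1}(1+\|x\|^2)^{-n-\beta-1}$ and covariance $I_m/(2\beta)$. Its squared norm is distributed as $G_n/G_{\beta+1}$, with independent numerator and denominator.
- The *Gaussian distribution* $N_m(0,I_m)$ is denoted by $T_m(\infty)$.
- For $\eta>0$, the *Pearson II distribution* $P_m(\eta)$ has density $K_\eta V_m^{-1}(1-\|x\|^2)_+^\eta$ and covariance $I_m/(m+2\eta+2)$.

Let $H_q^{\max}(C)$ be the largest value of $H_q$ among densities with covariance $C$. By a change of variables,

$$H_q^{\max}(C)=H_q^{\max}(I_m)+\tfrac12\log|C|. \tag{1}$$

The next result can be found in Lutwak *et al.* (2004) and Johnson and Vignat (2007).

**Theorem 1** (Maximum Rényi entropy)**.** The maximum is attained by an affine image of $T_m(\nu_0)$ when $q=1-2/(m+\nu_0)$ with $\nu_0>2$, and by an affine image of $P_m(\eta_0)$ when $q=1+1/\eta_0$ with $\eta_0>0$.

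From now on $X_1,\dots,X_N$ is an independent sample from one of the three distributions above, denoted by $\mu$. Its sample covariance is $\hat C_N$. All limits are taken as $m\to\infty$, the integers $N$ and $k$ may depend on $m$, and we always assume

$$\frac{\log(N/k)}{\log m}\to\infty. \tag{2}$$

Constants may depend on the shape parameters. We write $\langle Y\rangle=N^{-1}\sum_iY_i$ and $T_i=\|X_i\|^2/\mathbb E\|X_1\|^2$. We also set $\beta_0=\nu_0/2-1$ and

$$\Phi(s)=\log\Gamma(s)-s\log s+s,\qquad A_m=\log(nV_m)+n\log m .$$

Stirling's formula gives $A_m=n\log(2\pi e)+\frac12\log m+O(1)$.

**Lemma 2.**

1. If $q=1-2/(m+\nu_0)$, then $H_q^{\max}(I_m)=A_m+\Phi(\beta_0)+o(1)$.
2. If $\mu$ has covariance $C$, then $H_q^{\max}(\hat C_N)=H_q^{\max}(C)+o_P(1)$ and $\langle T\rangle=1+o_P(1/m)$.

*Proof.* For the density $f$ of $T_m(\nu_0)$, the function $f^{q-1}$ is proportional to $1+\|x\|^2$. Hence

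$$H_q(f)=\log(V_m/K_{\beta_0})+(n+\beta_0+1)\log(1+n/\beta_0).$$

Adding $n\log(2\beta_0)$, as (1) requires, gives statement 1.

For statement 2, rescale so that $C=I_m$. The coordinates of $X_1$ then have a moment of order greater than two that is bounded in $m$. By the inequality of von Bahr and Esseen (1965), every entry of $\hat C_N-I_m$ and of $\langle XX'\rangle-I_m$ has $L^1$ norm $O(N^{-c})$ for some $c>0$. By (2), the sum of the absolute values of these entries is $o_P(1)$. This sum bounds the trace norm, and both claims follow. ∎

## 3 Estimation of Rényi entropy in high dimension

Let $\rho_i$ be the distance from $X_i$ to its $k$th nearest neighbour in the sample. For $k>q-1$, the estimator of $H_q$ is

$$\hat H=\log\big((N-1)C_kV_m\big)+\frac1{1-q}\log\big\langle\rho^{m(1-q)}\big\rangle,\qquad C_k=\left[\frac{\Gamma(k)}{\Gamma(k+1-q)}\right]^{\frac1{1-q}}. \tag{3}$$

We describe it in terms of

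$$D=(k/N)^{2/m}\qquad\text{and}\qquad\phi(D)=\frac D{1-D}+\log(1-D).$$

The function $\phi$ increases strictly from $0$ to $\infty$ on $[0,1)$. Assumption (2) implies that $n(1-D)/\log m\to\infty$.

**Theorem 3** (Student samples)**.** Let $\nu_0,\nu\in(2,\infty)$ and $q=1-2/(m+\nu_0)$. For a sample from $T_m(\nu)$, rescaled to have population covariance $I_m$,

$$\hat H=A_m+\Phi(\beta)+(\beta_0-\beta)\Phi'(\beta)+2\log(1-D)+\beta\phi(D)+o_P\Big(\frac1{1-D}\Big).$$

**Theorem 4** (Gaussian samples)**.** Let $\nu_0>2$, $q=1-2/(m+\nu_0)$ and $\mu=T_m(\infty)$.

1. If $D\to0$, then $\hat H=n\log(2\pi e)+\frac14mD^2+O_P(1+\sqrt m\,D+mD^3)$.
2. If $D\to D_0\in(0,1]$, then $\mathbb P\big(\hat H\ge n\log(2\pi e)+cm\big)\to1$ for some $c>0$.

For the Pearson II distribution, let $\zeta$ be standard normal and define

$$h_{\eta,\tau}(\xi)=\frac{\mathbb E(\xi-\tau/2+\sqrt\tau\,\zeta)_+^\eta}{\Gamma(\eta+1)},\qquad\Lambda(\lambda)=-\eta_0\log\Big(1-\frac1{2\eta_0}\Big)-\frac1\lambda\log\Big(1-\frac\lambda2\Big).$$

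**Theorem 5** (Pearson II samples)**.** Let $k$ be fixed, $\eta_0>\max(1/2,1/k)$, $q=1+1/\eta_0$ and $\mu=P_m(\eta)$.

1. If $mD\to\tau\in[0,\infty)$, then
$$\hat H=\log V_m-\eta_0\log\mathbb E\big[h_{\eta,\tau}(G_{\eta+1})^{1/\eta_0}\big]+o_P(1).$$
2. Suppose that $mD\to\infty$ and $D\to D_0<1-(2k\eta_0-1)^{-2}$, and put $\lambda=2\sqrt{1-D_0}/(1+\sqrt{1-D_0})$. Then there are numbers $b_m$, not depending on $\eta$, such that
$$\hat H=b_m-(\eta+1)\Lambda(\lambda)+o_P(1).$$

**Remark 6.** The true entropy in Theorem 4 is $n\log(2\pi e)+O(1)$, so $mD^2/4$ is an estimation error. The familiar fixed-dimension bias expansions begin with a term linear in $D$ (Berrett *et al.* 2019). The threshold against Gaussian data comes instead from a quadratic term whose coefficient grows with $m$.

### 3.1 Nearest neighbour balls

The usual variance bounds involve the maximal degree of the nearest neighbour graph, which can be exponential in $m$. The two lemmas below avoid this dependence.

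As in Bickel and Breiman (1983), we use the masses of the nearest neighbour balls,

$$U_i=\frac Nk\,\mu\big(B(X_i,\rho_i)\big).$$

The variable $kU_i/N$ is the $k$th smallest of $N-1$ independent uniform variables, and it is independent of $X_i$. Hence

$$\mathbb EU_i=1,\qquad\operatorname{Var}U_i\le\frac1k,\qquad\mathbb P(U_i\le u)\le(eu)^k,\qquad\mathbb P(|\log U_i|>t)\le4e^{-t}. \tag{4}$$

The first lemma is a weighted form of the standard packing argument.

**Lemma 7.** Let $\mu=T_m(\nu)$ with $2<\nu\le\infty$, and put $Z_i=\rho_i^2/(D\,\mathbb E\|X_1\|^2)$. For some $p>1$, both $T_1$ and $Z_1$ are bounded in $L^p$ as $m\to\infty$.

*Proof.* The claim for $T_1$ follows from the distribution of $\|X_1\|^2$. Rescale so that $\mathbb E\|X_1\|^2=1$, and put $\rho_i'=\min(\rho_i,1+\|X_i\|)$.

No point lies in $k+1$ of the open balls $B(X_i,\rho_i'/2)$. Otherwise the centre with the largest $\rho_i$ would have $k$ other centres at distance less than $\rho_i$. The function $(1+\|y\|)^{-m-1}$ has integral $V_m$, and $1+\|y\|\le\frac32(1+\|X_i\|)$ on the $i$th ball. Integrating this function over the balls gives

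$$\sum_i(\rho_i'/2)^m\big(\tfrac32(1+\|X_i\|)\big)^{-m-1}\le k .$$

Thus $\rho_1'(1+\|X_1\|)^{-1-1/m}$ has $L^m$ norm at most $5\sqrt D$.

Let $M$ be the $(k+1)$th smallest of the norms $\|X_i\|$. Then $\rho_1\le\|X_1\|+M$, so $\rho_1\le(1+M)\rho_1'$. For large $m$ we have $k\le N/2$ and $N\ge2m$. Chebyshev's inequality and a union bound give $\mathbb P(M>t)\le(2/t)^N$, so the $L^m$ norm of $M$ is bounded. Now apply Hölder's inequality to

$$\rho_1\le(1+M)\cdot\rho_1'(1+\|X_1\|)^{-1-1/m}\cdot(1+\|X_1\|)^{1+1/m},$$

whose last factor has a bounded moment of order greater than two. ∎

**Lemma 8.** Let $\xi_i$ be a function of $\|X_i\|$ that converges in distribution to some $\xi>0$. Suppose either that $k\to\infty$, or that $k$ is fixed and there are $c\in(0,1)$ and $R=R_m\ge0$ with

$$N\mu(B(0,R))\to0,\qquad\mathbb P\big(\rho_1^2\le(1-c)(\|X_1\|^2+R^2)\big)\to1. \tag{5}$$

Let $U=1$ in the first case, and let $U=G_k/k$ be independent of $\xi$ in the second. Suppose that the triples $(Y_i,\xi_i,U_i)$ are identically distributed, that $Y_1$ is uniformly integrable as $m\to\infty$, and that $Y_1-g(\xi_1,U_1)\to0$ in probability for a continuous function $g$ on $(0,\infty)^2$. Then $\langle Y\rangle\to\mathbb Eg(\xi,U)$ in probability.

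*Proof.* By truncation, it suffices to show that the empirical distribution of the pairs $(\xi_i,U_i)$ converges weakly, in probability, to the distribution of $(\xi,U)$. When $k\to\infty$, this follows from (4) and the independence of the $\xi_i$. When $k$ is fixed, $(\xi_1,U_1)$ has the required limit. It remains to show that the events $\{\xi_i\le s,\ U_i\le u\}$, $i=1,2$, are asymptotically independent.

Let $B_i$ be the ball about $X_i$ of mass $ku/N$. Then $U_i\le u$ exactly when $B_i$ contains at least $k$ other sample points. Let $\mathcal E_i$ be the event that the squared radius of $B_i$ is at most $(1-c)(\|X_i\|^2+R^2)$. It depends on $X_i$ alone. By (5), $\mathbb P(\mathcal E_1^c)\,\mathbb P(U_1>u)\to0$, and so $\mathbb P(\mathcal E_1)\to1$.

On $\mathcal E_2$, every $y\in B_2$ with $\|y\|\ge R$ satisfies

$$2y'X_2\ge c(\|y\|^2+\|X_2\|^2)\ge2c\|y\|\|X_2\| .$$

For fixed $y\ne0$ this has probability at most $1/(mc^2)$, because the direction of $X_2$ is uniform. Therefore

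$$\mathbb E\big[N\mu(B_1\cap B_2);\mathcal E_2\big]\le N\mu(B(0,R))+\frac{ku}{mc^2}\to0 .$$

Given $X_1$ and $X_2$, the numbers of the points $X_3,\dots,X_N$ in $B_1$ and in $B_2$ are thus asymptotically independent Poisson variables with mean $ku$. Since also $\mathbb P(X_2\in B_1)=\mathbb P(X_1\in B_2)=ku/N\to0$, the claim follows. ∎

### 3.2 Student samples

In this subsection and the next, put $a=\beta_0+1$ and $\varepsilon=1-q=1/(n+a)$. We have $\log C_k=-\psi(k)+O(\varepsilon)$ uniformly in $k$. For data with covariance $I_m$, formula (3) becomes

$$\hat H=A_m-\log n+\log k-\psi(k)+\varepsilon^{-1}\log\langle Z^{n\varepsilon}\rangle+o(1). \tag{6}$$

The $Z_i$ do not depend on the scale, so we compute them with the density of Section 2. Write $b=\beta+1$. The main step is a parametrization of the radius under which the mass of a ball can be approximated uniformly over all centres.

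**Lemma 9.** Let $\mu=T_m(\nu)$, $s=\|x\|^2$ and $r^2=\delta\big(s+\frac1{1-\delta}\big)$, where $0<\delta<1$. As $n(1-\delta)\to\infty$,

$$\mu(B(x,r))=K_\beta\,\delta^n\frac{(1-\delta)^\beta}{(1+(1-\delta)^2s)^b}\left(1+O\Big(\frac1{n(1-\delta)}\Big)\right),$$

uniformly in $x\in\mathbb R^m$.

*Proof.* Put $Q=s+1/(1-\delta)$ and $z=\delta s/Q\le\delta$. Then

$$r^2=\delta Q,\qquad1+s+r^2=Q(1+z),\qquad r\sqrt s=Q\sqrt z .$$

Let $\Theta$ be uniform on the unit sphere, with first coordinate $\Theta_1$. In polar coordinates about $x$,

$$\frac{d\mu(B(x,r))}{d(r^2)}=nK_\beta\,\delta^{n-1}Q^{-b-1}\,\mathbb E(1+z+2\sqrt z\,\Theta_1)^{-n-b}.$$

The last expectation equals ${}_2F_1(n+b,b+1;n;z)$; see Erdélyi *et al.* (1953, Section 2.4). By Pfaff's transformation and Euler's integral, this is

$$(1-z)^{-b-1}\,\mathbb E\Big(1+\frac{z}{1-z}\,\omega\Big)^b,\qquad\omega\sim\mathrm{Beta}(b+1,\,n-b-1).$$

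The variable $n\omega$ has bounded moments of every order, so the new expectation is $1+O(1/(n(1-\delta)))$.

Put $J=1+(1-\delta)^2s$. Then $Q(1-z)=J/(1-\delta)$ and $d(r^2)/d\delta=J/(1-\delta)^2$. Hence

$$\frac{d\mu(B(x,r))}{d\delta}=nK_\beta\,\delta^{n-1}g(\delta)\left(1+O\Big(\frac1{n(1-\delta)}\Big)\right),\qquad g(\delta)=(1-\delta)^\beta J^{-b}.$$

Since $|g'/g|\le3b/(1-\delta)$, the derivative of $K_\beta\delta^ng(\delta)$ has the same form. The relative error bound is increasing in $\delta$, so integration from $0$ proves the lemma. ∎

*Proof of Theorem 3.* By passing to subsequences, we may assume that $D\to D_0\in[0,1]$, and that $k$ is fixed or tends to infinity. Call $i$ *regular* if $|\log U_i|\le L\log m$ and $T_i\le m^L$, where $L$ is a large constant. By (4), an index is irregular with probability at most $5m^{-L}$.

Let $\delta_i$ be the parameter of the ball $B(X_i,\rho_i)$ in Lemma 9. This ball has mass $D^nU_i$. Suppose that $i$ is regular. If $n(1-\delta)\to\infty$, the ball about $X_i$ with parameter $\delta$ has log mass $n\log\delta+O(\log m)$. Taking $\delta=D\exp(\pm L'\log m/n)$ with $L'$ large, and using monotonicity, we obtain $n\log(\delta_i/D)=O(\log m)$. In particular $1-\delta_i\sim1-D$.

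Since $\|X_i\|^2=nT_i/\beta$, Lemma 9 now gives

$$n\log\frac{\delta_i}D=\log\big(nU_i\Gamma(b)\big)-\beta\log(1-D)+b\log\Big(\frac1n+\frac{(1-D)^2T_i}\beta\Big)+o(1),$$

uniformly over regular indices.

Put $\kappa=\beta/(n(1-D))$, so that $\kappa\to0$ and $\varepsilon=O(\kappa)$. By the definition of $\delta_i$,

$$Z_i=\frac{\delta_i}D\big(T_i+\kappa(1+o(1))\big).$$

For every index define

$$Y_i=\log\big(U_i\Gamma(b)\big)-\beta\log(1-D)+b\log\Big(\frac1n+\frac{(1-D)^2T_i}\beta\Big)-a\log(T_i+\kappa).$$

For regular $i$ we have $Y_i=O(\log m)$. Since $n\varepsilon=1-a\varepsilon$, it follows that

$$n^{-\varepsilon}Z_i^{n\varepsilon}=\big(T_i+\kappa(1+o(1))\big)e^{\varepsilon(Y_i+o(1))}=T_i+\kappa+\varepsilon T_iY_i+o(\kappa)(1+T_i). \tag{7}$$

For all indices, regular or not,

$$|Y_i|\le C\big(1+|\log U_i|+|\log T_i|+|\log(1-D)|\big).$$

Hence $T_1Y_1/(1+|\log(1-D)|)$ is bounded in $L^p$ for some $p>1$. By this bound, Lemma 7 and Hölder's inequality, irregular indices contribute $o_P(1/m)$ to the average of either side of (7) when $L$ is large. We average (7), use $\langle T\rangle=1+o_P(1/m)$, and substitute in (6). The result is

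$$\hat H=A_m+\log k-\psi(k)+\frac\beta{1-D}+\langle TY\rangle+o_P\Big(\frac1{1-D}\Big). \tag{8}$$

If $D_0=1$, then (8) and the assertion of the theorem both reduce to $\hat H=A_m+(\beta+o_P(1))/(1-D)$.

Let $D_0<1$. Then $\rho_1^2/\|X_1\|^2\to D_0$ in probability, so (5) holds with $R=0$. The variable $T_1$ converges in distribution to $T=\beta/G_b$, for which

$$\mathbb ET=1,\qquad\mathbb E[T\log T]=\log\beta-\psi(\beta)=-\Phi'(\beta).$$

Lemma 8, applied to $T_iY_i$ with $\xi_i=T_i$, gives

$$\langle TY\rangle\to\mathbb E\log U+\log\Gamma(b)-b\log\beta+(\beta+2)\log(1-D_0)+(\beta_0-\beta)\Phi'(\beta)$$

in probability. Finally, $\mathbb E\log U=\psi(k)-\log k+o(1)$ and $\log\Gamma(b)-b\log\beta=\Phi(\beta)-\beta$. Substitution in (8) completes the proof. ∎

### 3.3 Gaussian samples

The exponent in the next lemma is known from random coding (Dembo and Kontoyiannis 2002, Example 1), and the proof uses the tilting method of Bahadur and Rao (1960). We give it because we need the prefactor uniformly as $\delta\to0$.

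**Lemma 10.** Let $\mu=T_m(\infty)$, $\|x\|^2=mt$ and $r^2=m\delta(1+\delta t)$, where $0<\delta<1$. Put

$$\mathcal I(\delta,t)=\log\delta+\delta-\delta^2-(t-1)(1-\delta)^2 .$$

Then $\mu(B(x,r))\le e^{n\mathcal I(\delta,t)}$. Moreover, uniformly for $\delta\le1/2$ and $t\le2$,

$$\log\mu(B(x,r))=n\mathcal I(\delta,t)-\tfrac12\log m+O(1).$$

*Proof.* Rotate $x$ so that its coordinates are equal. Tilting $\mu$ by $\exp(-\frac{1-\delta}{2\delta}\|y-x\|^2)$ gives $N_m((1-\delta)x,\delta I_m)$, with normalizing constant $\delta^ne^{-n(1-\delta)t}$. Let $Y$ have the tilted distribution, and put $S=(r^2-\|Y-x\|^2)/\delta$. Then

$$\mu(B(x,r))=e^{n\mathcal I(\delta,t)}\,\mathbb E\big[e^{-(1-\delta)S/2};\,S\ge0\big],$$

which proves the first claim.

The variable $S$ is a sum of $m$ independent copies of $1+\delta t-(\zeta+\sqrt{\delta t})^2$. In the stated range these are centred, with variance in $[2,6]$ and bounded third absolute moment. By the Berry–Esseen theorem, $\mathbb P(j\le S\le j+1)\le Cm^{-1/2}$ for all $j$. The same theorem gives $\mathbb P(0\le S\le C')\ge m^{-1/2}$ for a large constant $C'$ and all large $m$. The expectation therefore has exact order $m^{-1/2}$. ∎

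*Proof of Theorem 4.* Now call $i$ regular if $|\log U_i|\le L\log m$ and $|T_i-1|\le m^{-1/4}$. For large $m$ an index is again irregular with probability at most $5m^{-L}$.

Suppose that $D\to0$, and let $i$ be regular. By Lemma 10, the balls about $X_i$ with parameters $D/2$ and $2D$ have masses $D^n(\frac12+o(1))^n$ and $D^n(2+o(1))^n$. The parameter $\delta_i$ of $B(X_i,\rho_i)$ therefore lies between $D/2$ and $2D$. A second application of the lemma gives

$$\log\frac{\delta_i}D=(T_i-1)(1-\delta_i)^2-\delta_i+\delta_i^2+\frac{\log m}m+O\Big(\frac{1+|\log U_i|}m\Big). \tag{9}$$

Put

$$E_i=D^3+D|T_i-1|+(T_i-1)^2+\frac{1+|\log U_i|}m .$$

By (9), $\delta_i^2=D^2+O(E_i)$. We also have $Z_i=\delta_i(1+\delta_iT_i)/D$ and $\log(1+\delta_iT_i)=\delta_i-\delta_i^2/2+O(E_i)$. The terms linear in $\delta_i$ cancel, leaving

$$\log Z_i=T_i-1+\frac{D^2}2+\frac{\log m}m+O(E_i).$$

Since $(\log Z_i)^2=O(E_i)$ and $n\varepsilon=1+O(1/m)$,

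$$Z_i^{n\varepsilon}=T_i+\frac{D^2}2+\frac{\log m}m+O(E_i).$$

Here $\mathbb EE_1=O(D^3+D/\sqrt m+1/m)$. Irregular indices contribute $o_P(1/m)$ to the averages by Lemma 7, and $\langle T\rangle=1+o_P(1/m)$. Thus

$$\varepsilon^{-1}\log\langle Z^{n\varepsilon}\rangle=\tfrac14mD^2+\tfrac12\log m+O_P(1+\sqrt m\,D+mD^3).$$

Statement 1 follows from (6).

Suppose next that $D\to D_0>0$. On $(0,1)$ we have $\delta-\delta^2<\log(1+\delta)$. By taking $\delta$ slightly above the positive root of $\delta(1+\delta)=D_0$, we can fix $\delta\in(0,1)$ with

$$e^{\mathcal I(\delta,1)}<D_0<\delta(1+\delta).$$

For large $m$ and regular $i$, the ball about $X_i$ with parameter $\delta$ has mass less than $D^nU_i$. Hence $Z_i\ge\delta(1+\delta T_i)/D\ge1+c'$ for some $c'>0$. The proportion of regular indices tends to one in probability, so (6) gives statement 2. ∎

### 3.4 Pearson II samples

*Proof of Theorem 5.* Put $\xi_i=-m\log\|X_i\|$. Its density is $K_\eta e^{-\xi}(1-e^{-\xi/n})^\eta$, which is at most $C\xi^\eta e^{-\xi}$ and converges pointwise to the density of $G_{\eta+1}$. In what follows $\|x\|=e^{-\xi/m}$ with $\xi>0$.

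*Statement 1.* Let $V$ be uniform in the unit ball. Then

$$\mu(B(x,r))=K_\eta r^m\,\mathbb E(1-\|x+rV\|^2)_+^\eta .$$

If $\Theta_1$ denotes the cosine of the angle between $x$ and $V$, completing the square gives

$$n(1-\|x+rV\|^2)=n(1-\|x\|^2)-nr^2\|V\|^2-2nr\,x'V\le\xi+n\Theta_1^2 . \tag{10}$$

The variable $n\Theta_1^2$ has bounded moments of every order. Hence $\mu(B(x,r))\le C(1+\xi)^\eta r^m$ for all $r$, and

$$\frac k{N\rho_1^m}\le\frac{C(1+\xi_1)^\eta}{U_1}. \tag{11}$$

Take $r^m=vk/N$ with $v>0$ fixed, so that $mr^2\to\tau$. The left side of (10) converges in distribution to $\xi-\tau/2+\sqrt\tau\,\zeta$. By the upper bound in (10),

$$\frac Nk\,\mu(B(x,r))\to v\,h_{\eta,\tau}(\xi),$$

locally uniformly in $v,\xi>0$. The mass is increasing in $r$, and $(\xi_1,U_1)$ is tight in $(0,\infty)^2$. It follows that

$$\frac k{N\rho_1^m}-\frac{h_{\eta,\tau}(\xi_1)}{U_1}\to0\quad\text{in probability}.$$

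Since $1/\eta_0<k$, the bounds (4) and (11) show that $(k/(N\rho_1^m))^{1/\eta_0}$ is uniformly integrable. Condition (5) holds with $R=0$, because $\rho_1\to0$ and $\|X_1\|\to1$ in probability. Statement 1 now follows from Lemma 8, formula (3) and the identity $\mathbb EU^{-1/\eta_0}=(kC_k)^{1/\eta_0}$.

*Statement 2.* A cap of chordal radius $r$ on the unit sphere has normalized area

$$\sigma(r)=c_m\int_0^rt^{m-2}(1-t^2/4)_+^{(m-3)/2}\,dt,\qquad c_m\asymp\sqrt m .$$

In particular, $\sigma(ur)\le u^m\sigma(r)$ for $u\ge1$. Fix $r_1<\sqrt2$. The substitution $t=re^{-v/m}$ and dominated convergence show that

$$\frac{r\sigma'(r)}{m\sigma(r)}\to\ell(r)=\frac{4-2r^2}{4-r^2}\quad\text{uniformly on }(0,r_1]. \tag{12}$$

Consequently $\sigma(r)^{1/n}\sim r^2(1-r^2/4)$ uniformly on $[1/m,r_1]$. Define $r_0$ by $\sigma(r_0)=k/N$, and note that it does not depend on $\eta$. Our assumptions give

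$$mr_0^2\to\infty,\qquad r_0^2\to2-2\sqrt{1-D_0},\qquad\ell(r_0)\to\lambda,\qquad\lambda k\eta_0>1 .$$

Let $Y\sim\mu$ and $\xi'=-m\log\|Y\|$. Conditioning on $\|Y\|$ yields

$$\mu(B(x,r))=\mathbb E\,\sigma\Big(e^{(\xi+\xi')/(2m)}\sqrt{\big(r^2-(\|x\|-\|Y\|)^2\big)_+}\Big). \tag{13}$$

Take $r=r_0e^{v/m}$. For bounded $v,\xi,\xi'$ we have $(\|x\|-\|Y\|)^2=O(m^{-2})=o(r_0^2/m)$. By (12), the integrand in (13), divided by $\sigma(r_0)$, tends to $e^{\lambda(v+\xi/2+\xi'/2)}$. This ratio is at most $e^{|v|+\xi/2+\xi'/2}$. Dominated convergence gives

$$\frac Nk\,\mu(B(x,r))\to e^{\lambda(v+\xi/2)}(1-\lambda/2)^{-\eta-1},$$

locally uniformly in $v$ and $\xi$. Inverting as before,

$$(r_0/\rho_1)^m-e^{\xi_1/2}\big[(1-\lambda/2)^{\eta+1}U_1\big]^{-1/\lambda}\to0\quad\text{in probability}.$$

To check uniform integrability, fix $\lambda'<\lambda$ with $\lambda'k\eta_0>1$, and put $\tilde\rho=\rho_1e^{\xi_1/(2m)}$. By (13),

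$$U_1\sigma(r_0)\le\sigma(\tilde\rho)\,\mathbb Ee^{\xi'/2}\le C\sigma(\tilde\rho).$$

Since $\ell$ is decreasing, (12) gives $\sigma(\tilde\rho)\le\sigma(r_0)(\tilde\rho/r_0)^{m\lambda'}$ whenever $\tilde\rho\le r_0$ and $m$ is large. In all cases, therefore,

$$(r_0/\rho_1)^m\le Ce^{\xi_1/2}\big(1+U_1^{-1/\lambda'}\big).$$

The variables $\xi_1$ and $U_1$ are independent, $2\eta_0>1$ and $\lambda'k\eta_0>1$. Thus $(r_0/\rho_1)^{m/\eta_0}$ is bounded in $L^p$ for some $p>1$.

To check (5), take $R=\theta\sqrt D$ with $\theta<1$. Then $N\mu(B(0,R))\le kK_\eta\theta^m\to0$. Also $\rho_1^2\to2-2\sqrt{1-D_0}<1+D_0$ in probability, so the second condition holds for $\theta$ near one and small $c$.

Lemma 8 now gives

$$\eta_0\log\big\langle(r_0/\rho)^{m/\eta_0}\big\rangle\to(\eta+1)\Lambda(\lambda)+\eta_0\log\mathbb EU^{-1/(\lambda\eta_0)}$$

in probability, and statement 2 follows from (3). ∎

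## 4 Hypothesis tests

The statistics of Çadirci *et al.* (2025) have the form

$$W=H_q^{\max}(\hat C_N)-\hat H .$$

Fix a level $\alpha\in(0,1)$.

1. The *Student test* uses $q=1-2/(m+\nu_0)$ and rejects when $W$ exceeds its $(1-\alpha)$-quantile under $T_m(\nu_0)$. Let $\gamma_m(\nu)$ be its power against $T_m(\nu)$.
2. The *Pearson II test* uses $q=1+1/\eta_0$ and the corresponding quantile under $P_m(\eta_0)$. Let $\gamma_m^*(\eta)$ be its power against $P_m(\eta)$.

Since $\Phi''(s)=\psi'(s)-1/s>0$, the quantity

$$\Delta=\Phi(\beta_0)-\Phi(\beta)-(\beta_0-\beta)\Phi'(\beta)$$

is positive for $\nu\ne\nu_0$. For $\nu_0<\nu<\infty$, define $D_*\in(0,1)$ and $B_*>1$ by

$$\phi(D_*)=\frac{\Delta}{\beta-\beta_0},\qquad B_*=D_*^{-1/2}. \tag{14}$$

**Theorem 11.** Let $\nu_0\in(2,\infty)$, and let $N$ and $k$ satisfy (2).

1. Against the Gaussian distribution,
$$\gamma_m(\infty)\to\begin{cases}0&\text{if }\ \limsup\dfrac{2\log m}m\,(N/k)^{4/m}<1,\\[2ex]1&\text{if }\ \liminf\dfrac{2\log m}m\,(N/k)^{4/m}>1.\end{cases}$$
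2. If $\nu_0<\nu<\infty$, then
$$\gamma_m(\nu)\to\begin{cases}0&\text{if }\ \limsup\,(N/k)^{1/m}<B_*,\\1&\text{if }\ \liminf\,(N/k)^{1/m}>B_*.\end{cases}$$
3. If $2<\nu<\nu_0$, then $\gamma_m(\nu)\to1$.

**Theorem 12.** Let $k$ be fixed, $\eta_0>\max(1/2,1/k)$ and $0<\eta<\eta_0$. There are constants $0<c_1\le c_2<\infty$, depending only on $\eta$ and $\eta_0$, with the following properties.

1. If $B^m\le N/k\le(c_1m)^{m/2}$ for some $B>\big(1-(2k\eta_0-1)^{-2}\big)^{-1/2}$, then $\gamma_m^*(\eta)\to0$.
2. If $N/k\ge(c_2m)^{m/2}$, then $\gamma_m^*(\eta)\to1$.

The lower bounds are not caused by the choice of critical values.

**Corollary 13.** Consider any test that accepts when $W$ lies in a non-random interval, which may depend on $m$, $N$ and $k$. Suppose that it has level $\alpha$ for every nonsingular affine image of the null distribution. Then its power tends to zero in every case where Theorem 11 or Theorem 12 gives the limit zero.

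**Remark 14.** The distributions themselves are easy to tell apart. A single coordinate of $T_m(\nu)$ is univariate Student or Gaussian, whatever the dimension. Under $P_m(\eta)$, the variable $-m\log\|X\|$ converges in distribution to $G_{\eta+1}$. Each pair of distributions in Theorems 11 and 12 can therefore be distinguished consistently with any $N\to\infty$.

*Proof of Theorem 11.* We may assume that $D\to D_0\in[0,1]$. By Lemma 2 and Theorem 3, a sample from $T_m(\nu)$ with $\nu<\infty$ gives

$$W=\Delta-2\log(1-D)-\beta\phi(D)+o_P\Big(\frac1{1-D}\Big).$$

Taking $\nu=\nu_0$ shows that the critical value is

$$w_\alpha=-2\log(1-D)-\beta_0\phi(D)+o\Big(\frac1{1-D}\Big). \tag{15}$$

Hence

$$(1-D)(W-w_\alpha)=(1-D)\big(\Delta-(\beta-\beta_0)\phi(D)\big)+o_P(1).$$

The right side converges in probability to a constant, which equals $\beta_0-\beta$ when $D_0=1$. The constant is positive if $\beta<\beta_0$, or if $\beta>\beta_0$ and $D_0<D_*$. It is negative if $\beta>\beta_0$ and $D_0>D_*$. This proves statements 2 and 3.

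Now let the sample be Gaussian. If $D_0=0$, then $w_\alpha\to0$ by (15), while Lemma 2 and Theorem 4 give

$$W=\tfrac12\log m-\tfrac14mD^2+O_P(1+\sqrt m\,D+mD^3).$$

Thus $W\to-\infty$ in probability if $\liminf mD^2/\log m>2$, and $W\to\infty$ if $\limsup mD^2/\log m<2$.

If $D_0>0$, then $w_\alpha=o(m)$ by (15), because $m(1-D)\to\infty$. By Theorem 4, $W\le-cm/2$ with probability tending to one. The power tends to zero, which completes the proof of statement 1. ∎

*Proof of Theorem 12.* By (1) and Lemma 2, replacing $P_m(\eta_0)$ by $P_m(\eta)$ changes $H_q^{\max}(\hat C_N)$ by

$$n\log\frac{n+\eta_0+1}{n+\eta+1}+o_P(1)=\eta_0-\eta+o_P(1).$$

We again pass to subsequences along which $D$ and $mD$ have limits. In the setting of statement 2 of Theorem 5, we obtain

$$W-w_\alpha\to(\eta-\eta_0)(\Lambda(\lambda)-1)\quad\text{in probability}.$$

Since $-\log(1-u)>u$ on $(0,1)$, each of the two terms of $\Lambda(\lambda)$ exceeds $1/2$. The limit is negative, so the power tends to zero.

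If $mD\to\tau<\infty$, then $W-w_\alpha\to F_\tau(\eta)-F_\tau(\eta_0)$ in probability, where

$$F_\tau(\eta)=\eta_0\log\mathbb E\big[h_{\eta,\tau}(G_{\eta+1})^{1/\eta_0}\big]-\eta .$$

It suffices to show that this difference is positive for all small $\tau$ and negative for all large $\tau$.

For $\tau=0$ we have $h_{\eta,0}(\xi)=\xi^\eta/\Gamma(\eta+1)$, and

$$\eta_0+1=\int_0^\infty h_{\eta,0}(\xi)\,(\xi+\eta_0-\eta)\,e^{-\xi}\,d\xi .$$

Hölder's inequality for the measure $e^{-\xi}d\xi$, with exponents $1+1/\eta_0$ and $\eta_0+1$, gives

$$(\eta_0+1)^{\eta_0+1}\le e^{F_0(\eta)+\eta}\int_0^\infty(\xi+\eta_0-\eta)^{\eta_0+1}e^{-\xi}\,d\xi<e^{F_0(\eta)+\eta_0}\,\Gamma(\eta_0+2).$$

Both inequalities become equalities when $\eta=\eta_0$. Hence $F_0(\eta)>F_0(\eta_0)$. The bound $\xi-\tau/2+\sqrt\tau\,\zeta\le\xi+\zeta^2/2$ and dominated convergence show that $F_\tau$ is continuous in $\tau$. The difference therefore stays positive for small $\tau$.

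As $\tau\to\infty$,

$$\sqrt{2\pi\tau}\,e^{\tau/8}h_{\eta,\tau}(\xi)=e^{\xi/2}\int_0^\infty\frac{u^\eta e^{-u/2}}{\Gamma(\eta+1)}\,e^{-(u-\xi)^2/(2\tau)}\,du\ \uparrow\ 2^{\eta+1}e^{\xi/2}.$$

By monotone convergence, $F_\tau(\eta)-F_\tau(\eta_0)\to(\eta-\eta_0)(\Lambda(1)-1)<0$. ∎

*Proof of Corollary 13.* Fix $N>m\ge2$. Multiply the first coordinate of a null sample by $t$, and let $t\to0$. Then $|\hat C_N|\to0$, while almost surely all the $\rho_i$ have positive limits. Hence $W\to-\infty$ almost surely, and the acceptance interval must be unbounded below. The level condition at the spherical null distribution forces its upper endpoint to be at least $w_\alpha$. In every case of zero limiting power we have shown that $\mathbb P(W<w_\alpha)\to1$, and the result follows. ∎

## 5 Numerical values

### 5.1 Thresholds

Table 1 evaluates (14) for several pairs of Student distributions. The base $B_*$ tends to infinity as $\nu\downarrow\nu_0$, because $\Delta=O((\nu-\nu_0)^2)$.

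Table 1: The base $B_*$ of the exponential threshold for $N/k$.

| $\nu_0$ | $\nu$ | $\Delta$ | $D_*$ | $B_*$ |
|---|---|---|---|---|
| 4 | 6 | 0.116 | 0.360 | 1.67 |
| 4 | 10 | 0.363 | 0.365 | 1.65 |
| 10 | 12 | 0.012 | 0.142 | 2.65 |
| 10 | 20 | 0.134 | 0.200 | 2.24 |

For the Pearson II test with $k=3$ and $\eta_0\ge2$, we may take $B=1.005$ in Theorem 12.

Our results are asymptotic and make no claim about $m\le3$. They do have the same sign as an effect in Table 3 of Çadirci *et al.* (2025), where the estimated power for $m=3$, $\nu_0=4$ and $\nu=5$ is $0.02$ at level $0.05$.

### 5.2 Conclusion

The maximum entropy principle gives every alternative a positive entropy deficit. For the alternatives studied here, that deficit has order at most $\log m$. The error of the nearest neighbour estimator also depends on the shape parameter, and it can outweigh the deficit until the sample is exponentially or superexponentially large. Exact calibration under the null distribution does not remove this effect, and in the Student test a larger $k$ only raises the threshold for $N$.

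We have not determined the sharp constant in the Pearson II threshold. Our results do not cover polynomial $N/k$, bias-corrected estimators, or two-sided tests that are valid only for spherical null distributions.

## References

Bahadur, R. R. and Rao, R. R. (1960). On deviations of the sample mean. *Ann. Math. Statist.* 31, 1015–1027.

von Bahr, B. and Esseen, C.-G. (1965). Inequalities for the $r$th absolute moment of a sum of random variables, $1\le r\le2$. *Ann. Math. Statist.* 36, 299–303.

Berrett, T. B., Samworth, R. J. and Yuan, M. (2019). Efficient multivariate entropy estimation via $k$-nearest neighbour distances. *Ann. Statist.* 47, 288–318.

Bhattacharya, B. B. (2020). Asymptotic distribution and detection thresholds for two-sample tests based on geometric graphs. *Ann. Statist.* 48, 2879–2903.

Bickel, P. J. and Breiman, L. (1983). Sums of functions of nearest neighbor distances, moment bounds, limit theorems and a goodness of fit test. *Ann. Probab.* 11, 185–214.

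Çadirci, M. S., Evans, D., Leonenko, N., Makogin, V. and Seleznjev, O. (2025). Statistical tests based on Rényi entropy estimation. arXiv:2502.08654.

Çadırcı, M. S. and Zografos, K. (2026). Entropy-based goodness-of-fit tests for generalized $\kappa$-Gaussian distributions. arXiv:2610.06873.

Chen, H. (2026). Dimension changes the scale-signal channel in nearest-neighbor two-sample testing. arXiv:2610.41271.

Delattre, S. and Fournier, N. (2017). On the Kozachenko–Leonenko entropy estimator. *J. Statist. Plann. Inference* 185, 69–93.

Dembo, A. and Kontoyiannis, I. (2002). Source coding, large deviations, and approximate pattern matching. *IEEE Trans. Inform. Theory* 48, 1590–1615.

Erdélyi, A., Magnus, W., Oberhettinger, F. and Tricomi, F. G. (1953). *Higher Transcendental Functions*, Vol. I. McGraw-Hill.

Johnson, O. and Vignat, C. (2007). Some results concerning maximum Rényi entropy distributions. *Ann. Inst. H. Poincaré Probab. Statist.* 43, 339–351.

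Leonenko, N., Pronzato, L. and Savani, V. (2008). A class of Rényi information estimators for multidimensional densities. *Ann. Statist.* 36, 2153–2182.

Lutwak, E., Yang, D. and Zhang, G. (2004). Moment-entropy inequalities. *Ann. Probab.* 32, 757–774.

Penrose, M. D. and Yukich, J. E. (2011). Laws of large numbers and nearest neighbor distances. In *Advances in Directional and Linear Statistics*. arXiv:0911.0331.

Pronzato, L. and Zhigljavsky, A. (2026). Non-asymptotic quantisation of spherically symmetric distributions. arXiv:2605.12568.

Ramdas, A., Reddi, S. J., Póczos, B., Singh, A. and Wasserman, L. (2015). On the decreasing power of kernel and distance based nonparametric hypothesis tests in high dimensions. *Proc. AAAI* 29.
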